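\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\RR{\mathbb R}
\newcommand\E{\mathbf E}
\newcommand\cN{\mathcal N}
\newcommand\cH{\mathcal H}
\newcommand\cE{\mathcal E}
\newcommand\cI{\mathcal I}
\newcommand\sR{\mathsf R}
\newcommand\sD{\mathsf D}
\newcommand\KL{\mathrm{KL}}
\newcommand\dv{\nabla^*}

\title{On sampling from a log-concave density with a Lipschitz Hessian\\ at a cost free of the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order kinetic Langevin samplers target densities $e^{-f}$ on $\RR^p$ for which $f$ is $m$-strongly convex and has a Hessian that is $M_2$-Lipschitz in the spectral norm. Their known guarantees grow polynomially with the condition number, although they evaluate Hessians. We remove this dependence and lower the power of the dimension. For every $\delta>0$, we construct a kinetic sampler that reaches precision $\varepsilon$, in the Wasserstein and total variation distances, with $C_\delta(1+M_2^2p/m^3)^{1/5+\delta}(p/\varepsilon)^\delta$ evaluations of the gradient and the Hessian. It needs neither a warm start nor an upper bound on the Hessian. The main ingredient is an accelerated mixing bound for a discrete kinetic chain that tolerates large unbiased errors.
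\end{abstract}

\section{Introduction}

Suppose that we want to draw a random vector from the density $\pi\propto e^{-f}$ on $\RR^p$, and that we learn about $f$ through \emph{queries} returning $\nabla f(x)$ and $\nabla^2f(x)$ at points of our choice. The aim is to obtain a law $\nu$ with $\sqrt m\,W_2(\nu,\pi)\le\varepsilon$ from few queries, assuming that
\begin{equation}\label{ass}
\nabla^2f(x)\succeq mI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M_2|x-y|,\qquad x,y\in\RR^p .
\end{equation}
Here $\|\cdot\|$ is the spectral norm.

Dalalyan and Riou-Durand \cite[Theorem 3]{DRD} treated this problem under the additional condition $\nabla^2f\preceq MI$. Their second-order discretization of the kinetic Langevin diffusion, KLMC2, needs
\begin{equation}\label{drd}
\sqrt p\,\varkappa_2^2+\sqrt{p/\varepsilon}\,\varkappa_2^{5/4},\qquad \varkappa_2=(M_2^{2/3}+Mp^{-1/3})/m,
\end{equation}
queries, up to a logarithm. Later work has greatly reduced the dependence on $p$ and $\varepsilon$, but retains a power of the condition number $\varkappa=M/m$. In optimization, by contrast, Newton-type methods under \eqref{ass} do not depend on $M$. This suggests three questions.
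\begin{itemize}
\item[\bf Q1.] How inaccurately can the steps of a kinetic chain be computed without losing the accelerated rate $\sqrt m$?
\item[\bf Q2.] Can the error at equilibrium be made negligible without paying a power of $p$?
\item[\bf Q3.] Can Hessian queries remove $M$ from \eqref{drd} while also lowering the power of $p$?
\end{itemize}
Section \ref{sec:mix} shows that, in units where the step is of order one, unbiased errors of relative size $m^{1/4}$ are harmless. Section \ref{sec:grad} answers Q2 by adapting a construction from \cite{OAI}. Section \ref{sec:main} contains the main result, Theorem \ref{th:main}: with $\varkappa_H=M_2^{2/3}/m$, the cost \eqref{drd} can be replaced by
\[
1+\varkappa_H^{3/5}p^{1/5},
\]
up to an arbitrarily small power of $p(1+\varkappa_H)/\varepsilon$.

\paragraph{Notation.} We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_q$ for $L^q$ norms, and $\cN_t=\cN(0,tI)$. For a potential $V$, let $V_t=-\log(e^{-V}*\cN_t)$, and let $\sR^V_t(y)$ be the law proportional to $\exp\{-V(x)-|x-y|^2/2t\}$. If $X\sim\sR_t^V(y)$, then $\nabla V_t(y)=\E\nabla V(X)=(y-\E X)/t$.

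An $\alpha$-strongly log-concave law $\mu$ satisfies Talagrand's inequality $W_2^2(\nu,\mu)\le2\KL(\nu|\mu)/\alpha$. It has Gaussian tails beyond distance $\sqrt{p/\alpha}$ from its mode, and $\mu*\cN_t$ is $\alpha/(1+\alpha t)$-strongly log-concave. We also use the standard bounds (see, e.g., \cite{CCSW})
\begin{gather}
\KL(\nu*\cN_t|\mu*\cN_t)\le\min\Big\{\frac{\KL(\nu|\mu)}{1+\alpha t},\frac{W_2^2(\nu,\mu)}{2t}\Big\},\label{heat}\\
W_2\big(\sR_t^V(y),\sR_t^V(y')\big)\le|y-y'|\quad\text{for convex }V.\label{rgo}
\end{gather}
Asymptotic statements refer to a large parameter $D\ge p$ and are uniform in the potential. A quantity is \emph{negligible} if it is $O(D^{-k})$ for every $k$.

\section{Mixing rate of a perturbed kinetic chain}\label{sec:mix}

Let $\eta\ge1$ be an absolute constant, fixed in Lemma \ref{lem:vir}. Choose the unit of length so that $m(\eta+1)\le1$, and put $\sigma=m^{1/4}$ and $U=f_\eta$. Then $(m/2)I\preceq\nabla^2U\preceq I/\eta$, however large $\nabla^2f$ is.

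The chain generates points $x_{-1},x_0,x_1,\dots$ and carries a velocity $v$. Its state consists of $v$ and the last two points, one of odd and one of even index. Its target is $\Pi\propto e^{-\cE}$, where
\[
\cE=U(x_{\rm odd})-\min U+\tfrac12|x_{\rm odd}-x_{\rm even}|^2+\tfrac12|v|^2 .
\]
Under $\Pi$, the odd point has law $\pi*\cN_\eta$ and the even point has law $\pi*\cN_{\eta+1}$.

At step $i\ge0$, the \emph{pivot} $c=x_i$ stays fixed and $z=(u,v)$ moves, where $u=x_{i-1}-c$. Let $\varphi=U$ for even $i$ and $\varphi=0$ for odd $i$. The conditional target is
\[
\Pi_c\propto e^{-H_c},\qquad H_c(z)=\varphi(c+u)+\tfrac12|z|^2 .
\]
Let $\Phi_c$ be the flow of $\dot u=v$, $\dot v=-u-\nabla\varphi(c+u)$ over the half-period $T=3.14\ldots$ of the sine. The step is
\begin{equation}\label{step}
\tilde z=\Phi_c(z)+e_\omega(z)+b_\omega(z)+\sigma\xi,\qquad (u^+,v^+)\sim\sR^{H_c}_{\sigma^2}(\tilde z),\qquad x_{i+1}=c+u^+ ,
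\end{equation}
and $v^+$ is the new velocity. Here $\xi$ is a fresh standard Gaussian vector and $\omega$ is fresh auxiliary randomness. Without force, noise or errors, the points would advance along a line at constant speed.

The maps $e_\omega\in C^1$ and $b_\omega$, which may depend on $c$ and $i$, are the centered and the biased parts of the numerical error. We assume that, for some functions $\psi_\omega$,
\begin{equation}\label{P}
\begin{gathered}
\E_\omega e_\omega(z)=0,\qquad\|\nabla e_\omega\|\le\lambda,\qquad|e_\omega|+|\nabla e_\omega|+\lambda^{-1}|b_\omega|\le\psi_\omega,\\
\psi_\omega\text{ is $\lambda$-Lipschitz},\qquad\|\psi_\omega\|_{L^2(\Pi_c)}\le\zeta .
\end{gathered}
\end{equation}

\begin{theorem}\label{th:mix}
There are absolute constants $c_0,C>0$ with the following property. Assume \eqref{P} with $\lambda\le c_0m^{1/4}$. Start from $x_{-1}\sim\nu$, with $x_0-x_{-1}$ and $v$ standard Gaussian, all three independent. Let $n\ge m^{-1/2}$. Independently of the chain, draw an even index $\iota\in[0,n)$ with probability proportional to $n-\iota$. Then
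\[
m\,W_2^2\big(\mathrm{law}(x_\iota),\pi*\cN_{\eta+1}\big)\le C\,\frac{\KL(\nu|\pi*\cN_\eta)+n\zeta^2}{(n\sqrt m)^{1/2}} .
\]
\end{theorem}

The proof is in Section \ref{sec:p1}. The noise dissipates conditional entropy at rate $\sigma^2$, whereas a centered error creates it only at rate $\lambda^2$. The total dissipation then controls the second differences of the squared Wasserstein distance along the chain. Charging the whole error to the Gaussian noise, as in a Girsanov argument, would require $\lambda\lesssim m^{1/2}$.

\section{Error bound for noisy smoothed gradients}\label{sec:grad}

The chain uses $\nabla f_\eta$, which is a conditional mean. It can be evaluated up to an error that is almost exactly Gaussian, even at a point known only up to Gaussian noise. For $G\ge L\sqrt p$, let $\mathcal V(L,G)$ be the set of $V\in C^2(\RR^p)$ with $\|\nabla^2V\|\le L$ and $|\nabla V|\le G$.

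\begin{theorem}\label{th:grad}
Fix $\alpha>0$ and $k\ge0$. For large $D$, there are $r=D^{-o(1)}$ and a randomized routine making $D^{o(1)}$ evaluations of $\nabla V$ such that the following holds for all $L\le D^{-\alpha}$, $V\in\mathcal V(L,G)$ and $y\in\RR^p$. On an input of law $\cN(y,r^2I)$, the law of the output is within $W_2$ distance $GD^{-k}$ of
\[
\cN\big(\nabla V_1(y),L^2D^{2\alpha}I\big).
\]
For fixed internal randomness, the output is a $3L$-Lipschitz function of the input.
\end{theorem}

Routines of this kind are due to \cite{OAI}, and we do not claim the principle as new. Section \ref{sec:p2} proves the version stated here, using from \cite{OAI} only a cumulant bound. What matters below is that the noise is proportional to $L$. We apply the theorem to the difference between $f$ and its quadratic Taylor polynomial, for which $L$ is small.

\section{The second-order sampler and a bound on its cost}\label{sec:main}

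Let $\Gamma=M_2^2p/m^3=\varkappa_H^3p$. This number does not depend on the unit of length.

\begin{theorem}[Main result]\label{th:main}
For every $\delta\in(0,1)$ there are a constant $C_\delta$ and an algorithm with the following property. Let $f$ satisfy \eqref{ass} and let $\varepsilon\in(0,1)$. Given $m$, $M_2$, $\varepsilon$ and a point $x^\circ$ within $\sqrt{p/m}$ of the minimizer of $f$, the algorithm makes at most
\[
C_\delta\,(1+\Gamma)^{1/5+\delta}\,(p/\varepsilon)^\delta
\]
queries on every run. The law $\nu$ of its output satisfies $\sqrt m\,W_2(\nu,\pi)\le\varepsilon$ and $\|\nu-\pi\|_{\rm TV}\le\varepsilon$.
\end{theorem}

To define the algorithm, put
\[
D=D_0(\delta)\,p(1+\Gamma)/\varepsilon,\qquad a=\delta/8,\qquad A=D^a,\qquad\tau_*=2(\eta+1),\qquad m_j=A^{-j}/\tau_*,
\]
with $D_0(\delta)$ large. Let $J$ be the least integer with $A^{-J}\le(1+\Gamma)^{-2/5}A^{-7}$, so that $J\le8+1/a$. Rescale space so that $m=m_J$.

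The sampler of level $j\in\{1,\dots,J\}$ receives a function $f$ satisfying \eqref{ass} with $m_j$ in place of $m$, and a point $x^\circ$ within $\sqrt{p/m_j}$ of its minimizer. It targets $\pi*\cN_\eta$ for that function. Starting from $x=x^\circ$, and with $\tau=1/m_{j-1}$, it repeats the following round $\lceil\log D\rceil$ times.
\begin{enumerate}
\item Project $x$ on the ball $\mathcal B$ of center $x^\circ$ and radius $\sqrt{Ap/m_j}$. Draw $y\sim\cN(x,(\tau-\eta-1)I)$.
\item Approximately minimize $f+|\cdot-y|^2/2\tau$. Draw $x_{-1}\sim\sR^f_\tau(y)*\cN_\eta$ with the sampler of level $j-1$, or by Lemma \ref{lem:loc} if $j=1$.
\item Run $n=\lceil A^3/\sqrt{m_j}\rceil$ steps of the chain, evaluating one Hessian at each even pivot, and set $x=x_\iota$.
\end{enumerate}
It then performs items 1 and 2 once more and returns $x_{-1}$. The final sample is a draw from $\sR^f_\eta$ at the output of level $J$, projected on $\mathcal B$.

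The exponent $1/5$ arises as follows. In the original units, a step of duration $h$ covers a distance $h\sqrt p$, over which the Hessian varies by $M_2h\sqrt p$. The relative error of a step is therefore $\lambda\approx M_2h^3\sqrt p$. Theorem \ref{th:mix} requires $\lambda\lesssim(mh^2)^{1/4}$, which allows $1/(h\sqrt m)\approx\Gamma^{1/5}$ steps.

Compared with \eqref{drd}, the constant $M$ disappears. Up to $\delta$, the exponent of $p$ falls from $1/2$ to $1/5$, that of $\varkappa_H$ from $2$ to $3/5$, and that of $1/\varepsilon$ from $1/2$ to $0$. A single preconditioning by $\nabla^2f(x^\circ)$ would not give this gain. It guarantees only a condition number of order $1+\sqrt\Gamma$ on the bulk of $\pi$, and the square root of that is already $\Gamma^{1/4}$.

\section{Related work}

Nonasymptotic analysis of kinetic samplers started with \cite{Cheng,DRD}. Chen, Chewi, Rakhlin and Zhang \cite{CCRZ} obtain $\tilde O(\varkappa^{2/3}p^{1/3})$ gradient queries. Their second result is the closest to ours. It uses linearized proposals and Hessian-vector products, and costs
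\[
\tilde O\big(\varkappa^{1/2}+\varkappa_F^{3/5}p^{1/5}+\varkappa^{1/3}(\varkappa_F+\varkappa_F^{3/11})p^{2/11}\big),
\]
where $\varkappa_F$ is defined like $\varkappa_H$ but with the Frobenius norm. Under \eqref{ass} one only has $\varkappa_F\le p^{1/3}\varkappa_H$. The middle term then becomes $\varkappa_H^{3/5}p^{2/5}$, and the other two still involve $M$.

The cost $\tilde O(\varkappa p^{1/5})$ is proved in \cite{Cloud}, and the cost $p^{o(1)}$ for $\varkappa=2$ in \cite{OAI}; see also \cite{Guo}. From a warm start, $\tilde O(\sqrt\varkappa\,p^{1/4})$ gradients suffice \cite{BPS,YGC}. No gradient-only method can match Theorem \ref{th:main} on the class \eqref{ass}, since Gaussian targets already require $\Omega(\min\{p,\sqrt\varkappa\})$ gradients \cite{Lower}.

Our proof borrows several ideas. The laws $\sR^V_t$ come from the proximal sampler \cite{LST,CCSW}. Alternating reflections on its augmented target, a form of overrelaxation \cite{Adler}, appear in \cite{BPS,YGC}. Lemma \ref{lem:vir} is a discrete relative of the second-order Wasserstein inequalities of \cite{Lu,Mitra}. The random quadrature node is from \cite{SL}, and high-order integration of a smoothed potential is from \cite{Picard}. Split norms, the probability flow, centering by a skew-symmetric drift and recursion on noisy means all follow \cite{OAI}.

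\section{Conclusion}

We return to the three questions. A kinetic chain keeps the time scale $m^{-1/2}$ under centered errors of relative size $m^{1/4}$. Its error at equilibrium can be made negligible at subpolynomial cost. Together these facts give a second-order sampler whose cost does not involve $M$. The table shows the costs under \eqref{ass} for fixed $m$ and $M_2$, without logarithms and arbitrarily small powers.
\begin{center}
\begin{tabular}{c|c|c|c}
\toprule
KLMC2 \cite{DRD}&\cite{CCRZ}&\cite{Cloud}&Theorem \ref{th:main}\\
\midrule
$\mathrm{poly}(\varkappa)\sqrt{p/\varepsilon}$&$\varkappa^{2/3}p^{1/3}$&$\varkappa\,p^{1/5}$&$p^{1/5}$\\
\bottomrule
\end{tabular}
\end{center}
The result concerns queries. The algorithm diagonalizes full Hessians, and $C_\delta$ is far too large for practical use. When $\varkappa$ is bounded, \cite{OAI} remains better in $p$, and \cite{CCRZ,Cloud} are polylogarithmic in $1/\varepsilon$. We do not know whether the exponent $1/5$ is optimal.

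\section{Proof of the mixing rate}\label{sec:p1}

Let $K_i$ be the divergence from $\Pi$ of the state before step $i$. Then $K_0=\KL(\nu|\pi*\cN_\eta)$, which we may assume finite. Let $k_i$ be the average over the pivot of $\KL(\mathrm{law}(z|c)\,|\,\Pi_c)$, and put $\hat k_i=k_i+\zeta^2/\sigma^2$. In this section the constants $C$ do not depend on $\eta$. Since $I\preceq\nabla^2H_c\preceq2I$, Talagrand's inequality and \eqref{P} give
\begin{equation}\label{psi}
\E\psi_\omega^2(z)\le2\zeta^2+4\lambda^2k_i\le C\sigma^2\hat k_i .
\end{equation}

\begin{lemma}\label{lem:ent}
If $c_0$ is small enough, then $K_{i+1}\le K_i-\sigma^2k_i/8+C\zeta^2$.
\end{lemma}

\begin{proof}
Condition on $c$ and $\omega$. The map $\Phi_c$ preserves volume and $H_c$, and it is bi-Lipschitz with an absolute constant. Hence $\Phi_c+e_\omega$ is a diffeomorphism. With $N=(\nabla\Phi_c)^{-1}\nabla e_\omega$, it changes the divergence from $\Pi_c$ by the expectation of
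\[
H_c(\Phi_c+e_\omega)-H_c(\Phi_c)-\log\det(I+N)\le\langle\nabla H_c(\Phi_c),e_\omega\rangle-\operatorname{tr}N+C\psi_\omega^2 .
\]
The two linear terms vanish on averaging over $\omega$.

Split the noise into two halves of variance $\sigma^2/2$. By the chain rule, adding $b_\omega$ and the first half, and comparing with $\Pi_c*\cN_{\sigma^2/2}$, costs at most $\E|b_\omega|^2/\sigma^2\le\E\psi_\omega^2$. By \eqref{heat}, the second half divides the divergence by at least $1+\sigma^2/4$. The draw from $\sR^{H_c}_{\sigma^2}$ maps $\Pi_c*\cN_{\sigma^2}$ to $\Pi_c$, so it does not increase the divergence.

By convexity and \eqref{psi}, the conditional divergence after the step is at most
\[
\frac{(1+C\lambda^2)k_i+C\zeta^2}{1+\sigma^2/4}\le(1-\sigma^2/8)k_i+C\zeta^2 .
\]
The law of the pivot has not changed, and the claim follows.
\end{proof}

Let $w_i$ be the squared $W_2$ distance between the law of $x_i$ and the corresponding marginal of $\Pi$.

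\begin{lemma}\label{lem:vir}
If $\eta$ is a large enough absolute constant, then
\[
w_{i+1}-2w_i+w_{i-1}\le-\tfrac m4\,w_i\,\mathbf 1_{\{i\text{ even}\}}+C\hat k_i+C\sigma^2(w_i\hat k_i)^{1/2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the coupling.} Couple the pivot $c$ optimally with a stationary pivot $c'$. Given $(c,c')$, couple $z$ with $\bar z\sim\Pi_c$ so that $\E|z-\bar z|^2\le2k_i$. A subscript $t$ denotes evolution by the Hamiltonian flow of the relevant pivot.

These flows preserve $\Pi_c$ and $\Pi_{c'}$. We can therefore couple $\bar z$ with $z'\sim\Pi_{c'}$ so that, at time $T/2$, the velocities agree and the $u$-components are optimally coupled. Write $\Delta$ for an unbarred quantity minus its primed counterpart, and put
\[
g_t=\nabla\varphi(c+u_t)-\nabla\varphi(c'+u_t'),\qquad Q=\E\int_0^T|g_t|^2\sin t\,dt .
\]
Define $\bar g_t$ in the same way with $\bar u_t$, so that $|g_t-\bar g_t|\le C|z-\bar z|$. Variation of constants gives
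\begin{equation}\label{voc}
\Delta u_t=\cos(t-s)\,\Delta u_s+\sin(t-s)\,\Delta v_s-\int_s^t\sin(t-r)\,g_r\,dr .
\end{equation}
The same identity for the barred pair, with $s=T/2$, yields $\bar u_T-u'_T=-\int_{T/2}^T\bar g_r\sin r\,dr$. By optimality of the coupling at time $T/2$,
\[
\E|\bar u_{T/2}-u'_{T/2}|^2\le\E|\bar u_T-u'_T|^2\le C(Q+k_i).
\]
For $r$ between $T/2$ and $t$, we have $|\sin(t-r)|\le\sin r$. So \eqref{voc} with $s=T/2$ implies
\begin{equation}\label{du}
\E|\Delta u_t|^2\le C(Q+k_i),\qquad0\le t\le T .
\end{equation}

\textbf{Step 2: the restoring force.} Let $m_\varphi=m/2$ for even $i$ and $m_\varphi=0$ for odd $i$. Co-coercivity and strong convexity give
\[
\langle\Delta c+\Delta u_t,g_t\rangle\ge\tfrac\eta2|g_t|^2+\tfrac{m_\varphi}2|\Delta c+\Delta u_t|^2 .
\]
By \eqref{voc}, $\Delta u_0+\Delta u_T=-\int_0^Tg_t\sin t\,dt$. Together with \eqref{du}, this yields
\begin{equation}\label{force}
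2\E\langle\Delta c,\Delta u_0+\Delta u_T\rangle\le-\eta Q-m_\varphi w_i+C(Q+k_i).
\end{equation}

\textbf{Step 3: noise and errors.} Apply \eqref{step} to the primed state with the same $\xi$ and no errors; this preserves $\Pi$. Completing the square shows that, given $\tilde z=(\tilde u,\tilde v)$,
\begin{equation}\label{post}
x_{i+1}\sim\sR_s^\varphi\Big(c+\frac{\tilde u}{1+\sigma^2}\Big),\qquad s=\frac{\sigma^2}{1+\sigma^2},
\end{equation}
and that $v^+$ is an independent Gaussian vector. By \eqref{rgo},
\[
w_{i+1}\le\E\Big|\Delta c+\frac{\Delta\tilde u}{1+\sigma^2}\Big|^2,\qquad w_{i-1}\le\E|\Delta c+\Delta u_0|^2,\qquad w_i=\E|\Delta c|^2 .
\]
The vector $\Delta\tilde u-\Delta u_T$ is the $u$-component of $e_\omega+b_\omega$. The term $e_\omega$ is uncorrelated with $\Delta c$, and $\|b_\omega\|_2\le C\sigma^2\hat k_i^{1/2}$ by \eqref{psi}. Expanding the squares and using \eqref{psi}, \eqref{du} and \eqref{force}, we get
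\[
w_{i+1}-2w_i+w_{i-1}\le-\eta Q-m_\varphi w_i+C(Q+\hat k_i)+C\sigma^2\{w_i(Q+\hat k_i)\}^{1/2}.
\]
For odd $i$, $Q=0$. For even $i$, we have $C\sigma^2(w_iQ)^{1/2}\le mw_i/4+C^2Q$, because $\sigma^4=m$. A large $\eta$ absorbs all multiples of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mix}]
Put $\bar K=K_0+n\zeta^2$. Lemma \ref{lem:ent} gives $\sum_{i<n}\hat k_i\le C\bar K/\sigma^2$ and $K_i\le C\bar K$. Talagrand's inequality then gives $w_i\le C\bar K/m$. Convolution contracts $W_2$, so $w_0\le w_{-1}$ and
\[
\sum_{i=0}^{n-1}(n-i)(w_{i+1}-2w_i+w_{i-1})=w_n-w_0-n(w_0-w_{-1})\ge-w_0 .
\]
Lemma \ref{lem:vir} and the Cauchy--Schwarz inequality now yield
\[
m\sum_{i\text{ even}}(n-i)w_i\le C\bar K\big(\sigma^{-4}+n\sigma^{-2}+n^{3/2}\sigma^{-1}\big)\le C\bar K\,\frac{n^2}{(n\sigma^2)^{1/2}} .
\]
The weights sum to at least $n^2/4$, and $W_2^2$ is convex under mixtures.
\end{proof}

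\section{Proof of the error bound for noisy gradients}\label{sec:p2}

Throughout this section, $F_s=\nabla V_s/L$ with $s\in[1/8,1]$.

\subsection{Time derivatives along flows with known marginals}

The \emph{split norm} of a tensor of order at least two is the largest operator norm among the matrices obtained by dividing its slots into two nonempty groups. A smooth tensor field of order at least two is \emph{tame} if its $j$th derivative has split norm at most $C_j$ everywhere, for each $j\ge0$, with absolute constants $C_j$.

We use the following result \cite[Section 3.1, ``All-split cumulant bound'']{OAI}. \emph{Let a random vector $X$ have a finite moment generating function near zero, and satisfy $\operatorname{Var}P(X)\le\beta\,\E|\nabla P(X)|^2$ for all polynomials $P$. Then, for $j\ge2$, its $j$th cumulant tensor has split norm at most $C^jj^{Cj}\beta^{j/2}$.}

If $X\sim\sR^V_s(y)$ and $L\le1/2$, the vector $(X,\nabla V(X)/L)$ satisfies this hypothesis with $\beta=4$. Moreover, $\nabla^jF_s(y)$ is $s^{-j}$ times the joint cumulant of $\nabla V(X)/L$ and $j$ copies of $X$. Hence $\nabla F_s$ is tame.

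Let $\mu\propto e^{-\cH}$ on $\RR^{2p}$, with $\cH$ strongly convex and $\nabla^2\cH$ tame. Let $\dv P=P\cdot\nabla\cH-\operatorname{div}P$ be the adjoint of $\nabla$ in $L^2(\mu)$, acting on one slot of $P$. A \emph{proper product} contracts two tensors over at least one pair of slots, and leaves each of them at least one free slot. An \emph{expression} is built from tame fields by finitely many sums, permutations of slots, proper products, applications of $\nabla$, and applications of $\dv$ to fields of order at least two.

\begin{lemma}\label{lem:expr}
An expression has $L^2(\mu)$ norm at most $C\sqrt p$, where $C$ depends only on its form.
\end{lemma}

\begin{proof}
A proper product of tame fields $P$ and $P'$ is tame. Indeed, divide the free slots into rows and columns. After a possible transposition, $P$ has a row slot and $P'$ has a column slot. Regard the contracted slots as columns of $P$ and rows of $P'$. The matrix of the product is then $(P\otimes I)(I\otimes P')$, whose norm is at most the product of the split norms. Derivatives follow by the Leibniz rule.

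Let $\mathcal T_j$ consist of the sums of fields $(\dv)^iP$ with $P$ tame and $i\le j$. The identities
\[
\nabla\dv P=\dv\nabla P+P\cdot\nabla^2\cH,\qquad(\dv P)\cdot P'=\dv(P\cdot P')+P\cdot\nabla P'
\]
involve only proper products. By joint induction on $j$, they show that $\nabla\mathcal T_j\subset\mathcal T_j$ and that $\mathcal T_i\cdot\mathcal T_{j-i}\subset\mathcal T_j$. So every expression lies in some $\mathcal T_j$.

A tame field has Frobenius norm at most $C\sqrt p$. Two integrations by parts give $\|\dv P\|_2^2\le C\|P\|_2^2+\|\nabla P\|_2^2$. Another induction on $j$ completes the proof.
\end{proof}

If $\Omega$ is a tame antisymmetric matrix field, the vector field $\dv\Omega$ is smooth, has linear growth and preserves $\mu$. Its flow differentiates tensor fields according to
\begin{equation}\label{skew}
(\dv\Omega)\cdot\nabla P=\dv(\nabla P\cdot\Omega).
\end{equation}
Call a smooth random path \emph{regular} if, for each $q\ge1$, its $q$th time derivative has $L^2$ norm at most $C_q\sqrt p$.

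Now fix $y$. For $\rho\in[0,0.9]$, let $\mu_\rho\propto e^{-\cH_\rho}$, where
\[
\cH_\rho(Y,Z)=V_{1-\rho^2}(y+\rho Y)+\tfrac12|Y|^2+\tfrac12|Z|^2,\qquad S_j=(\nabla^jF_{1-\rho^2})(y+\rho Y).
\]
Write $S=S_1$, a symmetric matrix. If $y+X\sim\sR^V_1(y)$ and $\xi$ is an independent standard Gaussian vector, completing the square shows that the $Y$-marginal of $\mu_\rho$ is the law of $\rho X+\sqrt{1-\rho^2}\,\xi$. The conditional mean velocity of this interpolation is $-LS_0$. Consider
\[
b^0=(-LS_0,\,0),\qquad b^1=(Z,\,-Y-\rho LS_0),\qquad b^2=(SZ,\,-\dv S),
\]
where $\dv S$ is taken in the variable $Y$. The flow of $b^0$ in the time $\rho$ transports the laws $\mu_\rho$. The fields $b^1$ and $b^2$ have the form $\dv\Omega$, with off-diagonal blocks $\pm I$ and $\pm S$ respectively, so they preserve $\mu_\rho$.

\begin{lemma}\label{lem:reg}
Let $\theta\in[0,1]$. Start from $\mu_\rho$ and follow $b^0+\theta b^2$ in the time $\rho$, or follow $b^1$ or $\theta b^2$ at fixed $\rho$. Then the paths of $S_0$, $SZ$, $\dv S$ and $\rho S^2Z$ are regular, uniformly in $y$.
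\end{lemma}

\begin{proof}
Let $\sD=\partial_\rho+b^0\cdot\nabla$. Differentiating the equation $2\partial_sV_s=\operatorname{tr}\nabla^2V_s-|\nabla V_s|^2$ gives
\begin{equation}\label{mat}
\sD S_0=\dv S,\qquad\sD S_j=\dv S_{j+1}+\rho L\,\Sigma_j,
\end{equation}
where $\Sigma_j$ is a sum of proper products $S_i\cdot S_{j+1-i}$ with $1\le i\le j$. We also have
\[
\sD\nabla P=\nabla\sD P-\nabla P\cdot\nabla b^0,\qquad\sD\dv P=\dv\big(\sD P-P\cdot(\nabla b^0)^\top\big).
\]
The second identity follows from the first by differentiating $\E_{\mu_\rho}[\phi\,\dv P]=\E_{\mu_\rho}[P\cdot\nabla\phi]$ in $\rho$, for test functions $\phi$.

Consider the expressions generated by the $S_j$ with $j\ge1$ and by constant matrices, with coefficients polynomial in $\rho$, $L$ and $\theta$. The identities above show that this class is stable under $\sD$ and under \eqref{skew}. It contains the first time derivative of $S_0$. It also contains the other three fields, since multiplying a function of $Y$ by $Z$ amounts to applying $\dv$ in $Z$. Lemma \ref{lem:expr} concludes the proof.
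\end{proof}

\subsection{Finite formulas}

A \emph{formula} with input $z$ is a system of $D^{o(1)}$ equations, together with a value:
\[
u_i=F_{s_i}\Big(\ell_i(z)+\sum_jB_{ij}u_j\Big),\qquad\text{value}=\ell(z)+\sum_jB_ju_j .
\]
The matrices $B_{ij},B_j$ and the $D^{o(1)}$-Lipschitz affine maps $\ell_i,\ell$ are known to the algorithm. The \emph{inner weight} is $\max_i\sum_j\|B_{ij}\|$ and the \emph{outer weight} is $\sum_j\|B_j\|$. The formula is \emph{pure} if $\ell=0$. It \emph{represents} a function of a random input if the two differ negligibly in $L^2$.

Inner weights will always be bounded by a negative power of $D$. The system is then a contraction, and each $u_i$ is $D^{o(1)}$-Lipschitz in $z$.

Let $q=q(D)\to\infty$ so slowly that all constants depending only on $q$ are $D^{o(1)}$. Let $\cI$ denote piecewise polynomial interpolation on cells of length about $D^{-1/\sqrt q}$, with $q$ equally spaced interior nodes in each cell. It uses $D^{o(1)}$ nodes, and its coefficients and their derivatives are at most $D^{o(1)}$. By Taylor's formula, it reproduces a regular path and its derivative with $L^2$ error at most $C_q\sqrt p\,D^{-(q-1)/\sqrt q}$, which is negligible. This gives three rules.

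\smallskip\noindent
(F1) Suppose that a regular path has pure formulas at the nodes. Then so do its derivative and its integral, and the outer weight grows by a factor $D^{o(1)}$.

\smallskip\noindent
(F2) Substituting a formula with both weights at most $w$ into the input of another formula increases the inner weight by at most $wD^{o(1)}$. It preserves purity, and in that case also the outer weight.

\smallskip\noindent
(F3) Let $\dot z_t=\ell(z_t)+g_t(z_t)$ on a bounded interval, where $\ell$ is affine with bounded linear part $\ell'$ and flow $\Lambda_t$. Suppose that $g_t(z_t)$ is regular. Suppose also that, at each node, $g_t$ is represented under the law of $z_t$ by a pure formula $\hat g_t$ with both weights at most $w$, a negative power of $D$. Define
\begin{equation}\label{col}
\hat z_t=\Lambda_t(z_0)+\int_0^te^{(t-s)\ell'}\,\cI[\hat g_\cdot(\hat z_\cdot)](s)\,ds .
\end{equation}
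This is a formula in $z_0$ with both weights at most $wD^{o(1)}$. It represents $z_t$, because the right side is a contraction in the node values, and $z_t$ satisfies \eqref{col} with a negligible residual.

\smallskip
Let $\mathsf Q(y)$ be the law of $y+Y/\sqrt2$ under $\mu_{1/\sqrt2}$. It is proportional to $\exp\{-V_{1/2}(y')-|y'-y|^2\}$. Drawing $y'\sim\mathsf Q(y)$ and then sampling from $\sR^V_{1/2}(y')$ produces $\sR^V_1(y)$.

\begin{lemma}\label{lem:half}
Let $L\le\theta\le\theta'$, with $\theta'$ at most a negative power of $D$.
\begin{enumerate}
\item[(i)] $\mathsf Q(y)$ is the law of $y+Y_0/\sqrt3+\Psi(y,Y_0)+\xi/\sqrt6$, for independent standard Gaussian vectors $Y_0,\xi$. The function $\Psi$ is represented by a pure formula with both weights at most $LD^{o(1)}$.
\item[(ii)] Let $y'\sim\mathsf Q(y)$ and $Z\sim\cN_1$ be independent. There are functions $\Xi$ and $Z'$ of $(y,y',Z)$ such that $Z'\sim\cN_1$ and
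\[
F_{1/2}(y')+Z/\theta-\Xi=F_1(y)+Z'/\theta .
\]
The function $\Xi$ is represented by a pure formula with inner weight at most $\theta'D^{o(1)}$ and outer weight at most $(\theta/\theta')D^{o(1)}$.
\end{enumerate}
In both formulas, $y$ enters only as part of the input.
\end{lemma}

\begin{proof}
(i) Follow $b^0$ from $\rho=0$ to $\rho=\sqrt3/2$, and apply (F3). By the interpolation describing $\mu_\rho$, the vector $\sqrt{2/3}\,Y_{\sqrt3/2}+\xi/\sqrt3$ has the $Y$-marginal of $\mu_{1/\sqrt2}$.

(ii) Follow $b^0+\theta b^2$ backward from $(\sqrt2(y'-y),Z)$ at $\rho=1/\sqrt2$ to $\rho=0$. Let $Z'$ be the final value of $Z$. It is standard Gaussian, because the final law is $\mu_0$. By \eqref{mat},
\[
\frac d{d\rho}(S_0+Z/\theta)=\dv S+\theta\rho S^2Z-\dv S=\theta\rho S^2Z .
\]
So the identity holds with $\Xi=\theta\int_0^{1/\sqrt2}\rho S^2Z\,d\rho$.

We now build the formula by (F1)--(F3); all the paths involved are regular by Lemma \ref{lem:reg}. Differentiating $S_0$ along $b^0$ and along $b^1$ gives pure formulas for $\dv S$ and $\rho SZ$. Their inner weight is $LD^{o(1)}$ and their outer weight is $D^{o(1)}$. At the nodes we have $\rho\ge D^{-o(1)}$, so $b^2$ has such a formula there.

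By (F3), the flows of $\theta'b^2$ and of $b^0+\theta b^2$ have formulas with weights $\theta'D^{o(1)}$. Differentiating $S_0$ along the first flow gives a pure formula for $\theta'\rho S^2Z$, with outer weight $D^{o(1)}$. Substitute the second flow into it, integrate in $\rho$, and multiply by $\theta/\theta'$.
\end{proof}

\subsection{Proof of Theorem \ref{th:grad}}\label{sec:rec}

Call the assertion of the theorem $\mathsf P(\alpha,k)$. Returning pure noise proves $\mathsf P(\alpha,0)$. For $t\le1$, the function $V(\sqrt t\,\cdot)$ lies in $\mathcal V(Lt,G\sqrt t)$. So $\mathsf P(\alpha,k)$ also provides a $3L$-Lipschitz routine for $\nabla V_t$, with input noise $r\sqrt t$, output noise $L\sqrt t\,D^\alpha$ and error $GD^{-k}$. For $0<\epsilon<\alpha/2$, we shall prove that
\begin{equation}\label{ind}
\mathsf P(\alpha-2\epsilon,k)\text{ and }\mathsf P(\alpha,k')\ \Longrightarrow\ \mathsf P(\alpha,k'')\quad\text{for all }k''<\min\{k'+\epsilon,\,k+\alpha\}.
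\end{equation}
This suffices. Fix $\alpha_0>0$ and suppose that $\mathsf P(\alpha,k)$ holds for all $\alpha>\alpha_0$. Finitely many applications of \eqref{ind}, with $\epsilon=(\alpha-\alpha_0)/3$, give $\mathsf P(\alpha,k+\alpha_0)$. Induction then reaches every $k$.

\smallskip\noindent\textbf{Step 1: evaluating a formula.}
Consider a formula with inner weight at most $D^{-\alpha+\epsilon+o(1)}$ and outer weight $w$. Suppose that its input $z$ is observed only through a draw from $\cN(z,r_0^2I)$. Starting from $u=0$, a fixed number of iterations solves the system to precision $(G/L)D^{-k-\alpha}$. Unfold these iterations into a tree with $N=D^{o(1)}$ vertices.

Draw independent vectors $\gamma_1,\dots,\gamma_N\sim\cN_{Nr_0^2}$, with average $\bar\gamma$. Adding $\gamma_i-\bar\gamma$ to the observation gives $N$ independent draws from $\cN(z,Nr_0^2I)$, one for each vertex.

Proceed from the leaves. At each vertex, form the argument of $F_{s_i}$ from its copy of $z$ and the outputs of its children. Add Gaussian noise to reach the input covariance that the routine requires, call the routine, and divide by $L$. Use the first routine of \eqref{ind} below the top layer, and either of the two in the top layer.

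If the children were exactly Gaussian, the argument would carry Gaussian noise of known covariance, with standard deviation at most $D^{o(1)}(r_0+D^{-\epsilon})$. For a suitable $r_0=D^{-o(1)}$ this is below the required level, so the call would receive exactly the prescribed input law. By the Lipschitz property, the $W_2$ error at a vertex is therefore at most the error of its routine, plus three times the inner weight times the largest error of its children.

Consequently the result is close in $W_2$ to a Gaussian vector of known covariance, centered at the value of the formula. For the part $\sum_jB_ju_j$, the error and the standard deviation are at most
\begin{equation}\label{eval}
\begin{array}{llll}
w(G/L)D^{-k+o(1)}&\text{and}&wD^{\alpha-2\epsilon}&\text{(first routine on top)},\\[2pt]
w(G/L)D^{o(1)}(D^{-k'}+D^{-k-\alpha+\epsilon})&\text{and}&wD^\alpha&\text{(second routine on top)}.
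\end{array}
\end{equation}
This part is $wD^{o(1)}$-Lipschitz in the observation.

\smallskip\noindent\textbf{Step 2: an exact identity.}
Put $\theta=2D^{-\alpha}$, $\theta'=\theta D^\epsilon$, $t_j=2^{-j}$ and $y_0=y$. Apply Lemma \ref{lem:half} to $V(\sqrt{t_j}\,\cdot)$ for $j=0,\dots,h-1$. This gives a Markov chain $(y_j)$ and fresh Gaussian vectors $Z_j$ such that
\[
\nabla V_{t_{j+1}}(y_{j+1})+L\sqrt{t_j}\,(Z_j/\theta-\Xi_j)=\nabla V_{t_j}(y_j)+L\sqrt{t_j}\,Z'_j/\theta .
\]
Each $Z_j'$ is standard Gaussian given the earlier stages, so the $Z_j'$ are independent. Let the $\xi_j$ be further independent standard Gaussian vectors. Summing over $j$, we see that
\begin{equation}\label{sum}
\nabla V_{t_h}(y_h)+\sum_{j<h}L\sqrt{t_j}\,\big\{Z_j/\theta-(\Xi_j+\xi_j/\theta)\big\}
\end{equation}
is exactly Gaussian with mean $\nabla V_1(y)$. Its covariance is a known multiple of $I$, at most $L^2D^{2\alpha}I$.

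\smallskip\noindent\textbf{Step 3: the new routine.}
Generate the chain $(y_j)$ by Lemma \ref{lem:half}(i) and the first line of \eqref{eval}. The noise of the observation and of the evaluation is counted as part of $\xi/\sqrt6$. Generate $\Xi_j+\xi_j/\theta$ by the second line of \eqref{eval}, with $w=D^{-\epsilon+o(1)}$. At $j=0$, use independent copies of the noisy input for these tasks. Return \eqref{sum} with $\nabla V$ in place of $\nabla V_{t_h}$, and add the missing variance.

Take $h$ to be a large multiple of $\log D$. Each computed point is a $(1+LD^{o(1)})$-Lipschitz function of the previous one, so the product of these constants is at most $2$. Each computed term of the sum is $LD^{-\epsilon+o(1)}$-Lipschitz in the points. Hence the output is $3L$-Lipschitz.

Couple the computed chain with the exact one, step by step. By \eqref{eval}, the points differ in $L^2$ by at most $GD^{-k+o(1)}$ plus a negligible term. Given the exact chain, couple the evaluations of the $\Xi_j$ independently with their Gaussian targets. Note also that $|\nabla V_{t_h}-\nabla V|\le L(\sqrt{2t_hp}+t_hG)\le3G2^{-h/2}$. The total error is thus at most
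\[
GD^{o(1)}\big(LD^{-k}+D^{-k'-\epsilon}+D^{-k-\alpha}\big)+3G2^{-h/2}\le GD^{-k''}.
\]
The number of evaluations is $D^{o(1)}$. This proves \eqref{ind}. \qed

\begin{lemma}\label{lem:tv}
Fix $a,k>0$. Let $V\in\mathcal V(L,G)$ with $L\le D^{-2a}$ and $G,1/L\le D^{O(1)}$. Each of the following laws can be sampled to total variation error $D^{-k}$, with $D^{o(1)}$ evaluations of $\nabla V$:
\begin{enumerate}
\item[(i)] $\sR^V_1(y)$, for a known $y$;
\item[(ii)] $\cN(x,\sigma^2I)$, where $\sigma\ge LD^{2a}$ and $x$ is the value, at a known input, of a formula with both weights at most $LD^{o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A draw from $\sR^V_{t_h}(y_h)$ has law $\sR_1^V(y)$. By the Gaussian log-Sobolev inequality, the divergence of $\sR^V_{t_h}(y_h)$ from $\cN(y_h,t_hI)$ is at most $t_hG^2/2$. Take $t_h$ to be a small enough power of $D$, generate $y_h$ with $W_2$ error $\sqrt{t_h}\,D^{-k}$ as in Step 3, and add $\cN_{t_h}$.

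(ii) Apply the first line of \eqref{eval} with $\alpha=2a$, $\epsilon=a/2$, $r_0=0$ and a high enough precision. This uses less than half of the variance $\sigma^2$, and we add the rest.

In both cases, \eqref{heat} and Pinsker's inequality conclude the proof.
\end{proof}

\section{Proof of the main theorem}

We work at level $j$ and write $m=m_j$ and $\sigma=m^{1/4}$. Constants may now depend on $\eta$. By the choice of $J$, we have $M_2\sqrt p=\sqrt\Gamma\,m_J^{3/2}\le\sigma A^{-8}$. Put
\[
R=A^3\sqrt p,\qquad L=\sigma A^{-4},\qquad\lambda=\sigma A^{-3},\qquad\cE_*=A^4p .
\]
Then $M_2R\le L/A$ and $\lambda R=\sigma\sqrt p$. We fix $k$ large and take $D$ large.

\subsection{The local quadratic model}

Given $c$, let $P_c$ be the quadratic Taylor polynomial of $f$ at $c$. Let $\chi(x)=x\,\phi(|x|/R)$, where the smooth function $\phi\in[0,1]$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
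\[
\gamma(x)=(f-P_c)\big(c+\chi(x-c)\big),\qquad\tilde f=P_c+\gamma .
\]
Then $\tilde f=f$ within distance $R$ of $c$. The first two derivatives of $\chi$ have operator norms at most $C$ and $C/R$. Hence \eqref{ass} gives $\|\nabla^2\gamma\|\le CM_2R$ and $|\nabla\gamma|\le CM_2R^2$ on all of $\RR^p$.

For $t\in[\eta,\tau_*]$, put
\[
B=\big(\nabla^2f(c)+I/t\big)^{-1/2},\qquad V(w)=\gamma(c+Bw),\qquad w_y=B\big\{(y-c)/t-\nabla f(c)\big\}.
\]
Since $\|B\|\le\sqrt t$, we have $V\in\mathcal V(L,LR)$, and one query evaluates $\nabla V$. Completing the square shows that $\sR^{\tilde f}_t(y)$ is the image of $\sR^V_1(w_y)$ under $w\mapsto c+Bw$, and that
\begin{equation}\label{dec}
\tilde f_t(y)=\min_x\big\{P_c(x)+|x-y|^2/2t\big\}+V_1(w_y)+\text{const}.
\end{equation}
The first term is a known quadratic function with Hessian between $0$ and $I/t$. This is why no upper bound on $\nabla^2f$ is needed.

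\begin{lemma}\label{lem:loc}
Suppose that the mode of $\sR^f_t(y)$ is within $R/2$ of $c$. Then $|\nabla f_t(y)-\nabla\tilde f_t(y)|$ and $\|\sR^f_t(y)-\sR^{\tilde f}_t(y)\|_{\rm TV}$ are negligible. Moreover, $\sR^f_t(y)$ can be sampled to total variation error $D^{-k}$ with $D^{o(1)}$ queries.
\end{lemma}

\begin{proof}
The two potentials are $1/(2t)$-strongly convex and agree on the ball of radius $R$ about $c$, so they have the same mode. Since $R=A^3\sqrt p$, the complement of this ball has negligible mass and negligible first moment about $c$ under both laws. Conditioned on the ball, the two laws coincide. This proves the first claim, and the second follows from Lemma \ref{lem:tv}(i).
\end{proof}

Call $c$ \emph{good} if $|\nabla U(c)|\le R/\sqrt A$. For a good $c$, Lemma \ref{lem:loc} applies whenever $|y-c|\le R/\sqrt A$. Indeed, $\sR^f_\eta(y)$ has mean $y-\eta\nabla U(y)$, so its mode is within $CR/\sqrt A$ of $y$. By convexity, replacing $\eta$ by $t$ multiplies this distance by at most $t/\eta$.

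\subsection{Implementation of one step}

Odd steps are Gaussian and are performed exactly.

\begin{lemma}\label{lem:impl}
For even steps, there are errors $e_\omega,b_\omega$ that satisfy \eqref{P} with a negligible $\zeta$ and with $\psi_\omega\le\lambda R$, and that have the following property. From every state with $\cE\le\cE_*$, the transition \eqref{step} can be sampled to total variation error $CD^{-k}$ with $D^{o(1)}$ queries.
\end{lemma}

\begin{proof}
If $c$ is not good, set $e_\omega=b_\omega=0$. This case occurs only in the analysis, because $\cE\le\cE_*$ implies $|\nabla U(c)|\le C\sqrt{\cE_*}=CR/A$.

Let $c$ be good. Define $\tilde\Pi_c$ and the flow $z\mapsto z_t$ with $\tilde f_\eta$ in place of $U$. By \eqref{dec}, $\dot z_t=\ell(z_t)+g(z_t)$, where $\ell$ is a known affine map with bounded linear part $\ell'$, and
\[
g(u,v)=\big(0,\,-(L/\eta)BF_1(w_{c+u})\big).
\]
Let $\hat z_t$ be the solution of \eqref{col} with $\hat g=g$. Let $\omega$ be uniform on $[0,T]$, and define
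\begin{equation}\label{num}
\hat\Phi_\omega(z)=\hat z_T+Te^{(T-\omega)\ell'}\big\{g(\hat z_\omega)-\cI[g(\hat z_\cdot)](\omega)\big\}.
\end{equation}
For each $\omega$, this is a formula with both weights at most $LD^{o(1)}$. With $r_t(z)=g(z_t)-\cI[g(z_\cdot)](t)$, put
\[
e_\omega=Te^{(T-\omega)\ell'}r_\omega-\int_0^Te^{(T-t)\ell'}r_t\,dt,\qquad b_\omega=\hat\Phi_\omega-z_T-e_\omega .
\]

\textbf{Step 1: verification of \eqref{P}.} Clearly $\E_\omega e_\omega=0$. The contraction in \eqref{col} gives $\sup_t|\hat z_t-z_t|\le C\int_0^T|r_t|\,dt$. If $g$ is evaluated along $z_t$ instead of $\hat z_t$ in \eqref{col} and \eqref{num}, the result is exactly $z_T+e_\omega$. Therefore
\[
|b_\omega|\le LD^{o(1)}\int_0^T|r_t|\,dt\le\lambda\int_0^T|r_t|\,dt .
\]
So we may take
\[
\psi_\omega=C\Big\{|r_\omega|+|\nabla r_\omega|+\int_0^T(|r_t|+|\nabla r_t|)\,dt\Big\}.
\]
The field $\nabla g/L$ is tame. By the variational equations, the first two derivatives of $z\mapsto z_t$ have bounded split norms. Those of $r_t$ thus have split norms at most $LD^{o(1)}$, and $|r_t|\le LRD^{o(1)}$. Since $\lambda=LA$, it follows that $\|\nabla e_\omega\|\le\lambda$, that $\psi_\omega$ is $\lambda$-Lipschitz, and that $\psi_\omega\le\lambda R$.

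Under $\tilde\Pi_c$, the path $g(z_t)$ is regular by \eqref{skew} and Lemma \ref{lem:expr}. So $\|r_t\|_2$ is negligible, and so is
\[
\|\nabla r_t\|_2^2=\E\langle r_t,\dv\nabla r_t\rangle\le D^{O(1)}\|r_t\|_2 .
\]
To pass to $\Pi_c$, observe that a draw from $\sR^U_s(y)$ is obtained by drawing
\begin{equation}\label{two}
X\sim\sR^f_{\eta+s}(y),\qquad\text{and then sampling from}\quad\cN\Big(\frac{sX+\eta y}{\eta+s},\frac{s\eta}{\eta+s}I\Big).
\end{equation}
The same holds for $\tilde f$. With $s=1$ and $y=c$, Lemma \ref{lem:loc} shows that $\|\Pi_c-\tilde\Pi_c\|_{\rm TV}$ is negligible. As $\psi_\omega\le\lambda R$, the norm of $\psi_\omega$ in $L^2(\Pi_c)$ is negligible too.

\textbf{Step 2: simulation.} If $\cE\le\cE_*$, conservation of energy keeps the true trajectory within $\sqrt{2\cE_*}$ of $c$. By Lemma \ref{lem:loc} and Gronwall's inequality, $\Phi_c(z)-z_T$ is negligible. Hence $\tilde z$ has law $\cN(\hat\Phi_\omega(z),\sigma^2I)$, up to a negligible total variation error, and Lemma \ref{lem:tv}(ii) samples this law. Except with negligible probability, $|\tilde u|\le R/\sqrt A$. In that case, \eqref{two} and Lemma \ref{lem:loc} sample \eqref{post}.
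\end{proof}

\subsection{The energy stays small}

The \emph{ideal} sampler of level $j$ makes an exact draw in item 2, and runs the chain \eqref{step} with the errors of Lemma \ref{lem:impl}.

\begin{lemma}\label{lem:en}
In each round of the ideal sampler, $\cE\le\cE_*$ at all steps, except with negligible probability.
\end{lemma}

\begin{proof}
\textbf{Step 1: the initial state.} Except with negligible probability, $|y-x^\circ|\le2\sqrt{Ap/m}$. For such $y$ and for $X\sim\pi$, we have $\E|y-X|^2/\tau\le CA^2p$. By Jensen's inequality, and since $\tau-\eta-1\ge\tau/2$, the density of $y$ on this event is at most $e^{CA^2p}$ times that of $\pi*\cN_\tau$.

The initial state is obtained from $y$ by a kernel that maps $\pi*\cN_\tau$ to $\Pi$. The function $\cE$ is convex on $\RR^{3p}$ with minimum $0$, so $\E_\Pi e^{\cE/2}\le2^{3p}$. Hence the initial energy is at most $C'A^2p$, except with negligible probability.

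\textbf{Step 2: the drift.} Consider a step from a state with $\cE\le\cE_*$. The increment of $\cE$ is that of $H_c$. We have
\[
|\nabla H_c(\Phi_c(z))|\le C\sqrt{\cE_*}\le R,\qquad|e_\omega|\le\lambda R,\qquad|b_\omega|\le\lambda^2R .
\]
Since $e_\omega$ is centered, $\E H_c(\tilde z)\le H_c(z)+C\sigma^2p$. Let $z^+=(u^+,v^+)$. Convexity and an integration by parts give
\[
\E[H_c(z^+)-H_c(\tilde z)]\le\E\langle\nabla H_c(z^+),z^+-\tilde z\rangle\le\sigma^2\,\E\operatorname{tr}\nabla^2H_c(z^+)\le4\sigma^2p .
\]
The drift accumulated over $n$ steps is therefore at most $CA^3p$.

\textbf{Step 3: the fluctuations.} Let $\bar z$ be the mode of $\sR^{H_c}_{\sigma^2}(\Phi_c(z))$. It is determined by the state, and $H_c(\bar z)\le H_c(z)$. The mode is a $1$-Lipschitz function of the center, so $\|z^+-\bar z\|_q\le C_q\sigma\sqrt p$ for each fixed $q$. It follows that $\|H_c(z^+)-H_c(\bar z)\|_q\le C_q\sigma\sqrt{p\cE_*}$.

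Stop the chain when $\cE$ first exceeds $\cE_*$. By Burkholder's inequality, the maximum of the martingale part of $\cE$ has $L^q$ norm at most $C_q\sigma\sqrt{np\cE_*}\le C_qA^{-1/2}\cE_*$. Markov's inequality with an arbitrary $q$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\textbf{Contraction.} In the ideal sampler, let $w$ be the squared $W_2$ distance between the law of the projected point and $\pi*\cN_{\eta+1}$. Initially $w\le Cp/m$. By \eqref{heat} and data processing,
\[
\KL\big(\mathrm{law}(x_{-1})\,|\,\pi*\cN_\eta\big)\le\frac w{2(\tau-\eta-1)}\le Amw .
\]
Since $n\sqrt m\ge A^3$, Theorem \ref{th:mix} shows that a round replaces $w$ by at most $CA^{-1/2}w$ plus a negligible term. The projection on $\mathcal B$ is $1$-Lipschitz and moves $\pi*\cN_{\eta+1}$ negligibly. After $\lceil\log D\rceil$ rounds, $w$ is therefore negligible. By the last display and Pinsker's inequality, the ideal output is at negligible total variation distance from $\pi*\cN_\eta$.

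\smallskip\noindent\textbf{The minimization in item 2.} For a convex function with an $M_2$-Lipschitz Hessian, the accelerated cubic Newton method \cite{Nes} reaches suboptimality $CM_2d^3/N^3$ with $O(N)$ queries, where $d$ is the initial distance to the minimizer. For an $Am$-strongly convex function, $C\{1+M_2d/(Am)\}^{1/3}$ queries therefore halve this distance.

Start from $y$. The minimizer of $f+|\cdot-y|^2/2\tau$ is no farther from $y$ than that of $f$. So $d\le3\sqrt{Ap/m}$, except with negligible probability. Hence $C(1+\Gamma)^{1/6}\log D$ queries yield a point within $\sqrt{p\tau}$ of that minimizer. This is the point required by level $j-1$. For $j=1$, it is an admissible center $c$ in Lemma \ref{lem:loc}, since $\sqrt{p\tau_*}\le R/2$.

\smallskip\noindent\textbf{Cost.} The depth $J$ is bounded in terms of $\delta$, so the samplers are called $(\log D)^{O(1)}$ times in all. All iteration counts are fixed in advance. By minimality of $J$, we have $m_J^{-1/2}\le C(1+\Gamma)^{1/5}A^4$. The number of queries is thus at most
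\[
D^{o(1)}\big\{A^3m_J^{-1/2}+(1+\Gamma)^{1/6}\big\}\le(1+\Gamma)^{1/5}A^8=(1+\Gamma)^{1/5}D^\delta .
\]

\smallskip\noindent\textbf{Accuracy.} Couple the real and the ideal samplers transition by transition, using Lemmas \ref{lem:loc}--\ref{lem:en}, and induct on $j$. There are at most $D^2$ transitions in all. The output $x$ of level $J$ is therefore within $CD^{2-k}$ of $\pi*\cN_\eta$ in total variation.

Under $\pi*\cN_\eta$, a point is good except with negligible probability, because $|\nabla U|^2\le2(U-\min U)$ and $\E e^{(U-\min U)/2}\le2^p$. So Lemma \ref{lem:loc} with $c=y=x$ implements the last draw from $\sR^f_\eta(x)$, which maps $\pi*\cN_\eta$ to $\pi$.

The tails of $\pi$ outside $\mathcal B$ are negligible. After the final projection, we thus have
\[
\|\nu-\pi\|_{\rm TV}\le CD^{2-k},\qquad m_J\,W_2^2(\nu,\pi)\le CApD^{2-k}\le CD^{4-k}.
\]
Both quantities are unchanged by the rescaling of space. Taking $k=7$ and using $1/D\le\varepsilon$ proves the theorem. \qed

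\end{document}
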